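\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}{Assumption}

\newcommand{\I}{\mathbb{I}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Hel}{\mathrm{Hel}}
\newcommand{\TV}{\mathrm{TV}}
\newcommand{\Reg}{\mathrm{Reg}}
\newcommand{\RK}{\mathcal{R}_K}
\newcommand{\Err}{\mathcal{E}}
\newcommand{\mO}{\mathcal{O}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\bmin}{b_{\min}}
\newcommand{\leP}{\lesssim_{\mathtt P}}
\newcommand{\geP}{\gtrsim_{\mathtt P}}

\title{\bf Which Side Information Gives $\sqrt K$ Regret in Latent MDPs?}
\author{Claude}
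\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
An interactive system usually meets a user with some evidence about the user's type, such as a label that may be missing or wrong, or a vector of scores. Kwon, Efroni, Mannor and Caramanis modeled this as a Latent Markov Decision Process (LMDP) with prospective side information. They proved a $K^{2/3}$ regret bound over $K$ episodes for every weakly revealing channel, and designed a channel on which the exponent is tight. How far can the bound be improved on the channel that one actually has? We prove lower and upper bounds for each fixed, known channel, both in terms of one functional of ROC curves. The revealing constant does not determine the rate. With polynomial dependence on the problem size, a label that is \emph{missing} $99\%$ of the time allows $\sqrt K$ regret, whereas a label that is \emph{wrong} $1\%$ of the time forces $K^{2/3}$. For every channel made of independent scores we determine the exact regret exponent. It is $2/3$ for Gaussian features, and every value in $[1/2,2/3]$ occurs. The lower bound rests on an environment whose optimal policy erases its own side information.
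\end{abstract}

\section{Introduction}

In dialogue, recommendation and medical treatment, the response to an action depends on a type that is hidden and does not change during the interaction. Latent MDPs (LMDPs) describe such problems. With $M$ types, or contexts, learning them can take a number of episodes exponential in $M$~\cite{kwon21}.

Kwon, Efroni, Mannor and Caramanis~\cite{source} showed that a weak hint removes this barrier. In their setting, LMDP-$\Psi$, a random signal about the context arrives before each episode. If the channel that generates the signal is $\alpha$-revealing, then regret $K^{2/3}$ is achievable with polynomial dependence on the problem size and on $1/\alpha$. They also proved a lower bound of this order, using a channel built for the purpose, with $\alpha<1/(256\sqrt M)$ and an exactly balanced symbol.

In an application the channel is given. It may be accurate, or continuous, and it need not resemble that construction. Which channels admit a better rate, and how much better? We show that the answer depends on how rarely a test for a context raises a false alarm when the test is allowed to miss most of the time.

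\begin{table}[t]
\centering
\begin{tabular}{|l|c|}
\hline
Side information & Minimax regret\\ \hline
Label, missing with constant probability & $\sqrt K$\\
Exponential scores, true context has mean larger by a factor $\lambda\in(1,2]$ & $K^{(3-\lambda)/(4-\lambda)}$\\
Label, missing with probability $1/2$, otherwise resampled with probability $\eta$ & $\sqrt K+\eta^{1/3}K^{2/3}$\\
Gaussian features $N(\mu e_m,I)$, any fixed $\mu>0$ & $K^{2/3}$\\
Label, resampled with constant probability & $K^{2/3}$\\ \hline
\end{tabular}
\caption{Rates proved here, up to factors $K^{o(1)}$ and polynomials in the problem size. In every row, earlier bounds left the rate anywhere between $\sqrt K$ and $K^{2/3}$.}
\label{tab}
\end{table}

\paragraph{Our Contributions}
We prove a lower bound for \emph{every} channel (Theorem~\ref{thm:lower}). It holds even when the channel and the prior are known. In particular, the exponent $2/3$ of~\cite{source} cannot be improved on any channel with bounded likelihood ratios. We then give an algorithm for known channels whose regret is governed by the same functional (Theorem~\ref{thm:upper}). To our knowledge, it is the first to beat $K^{2/3}$ with polynomial dependence on $M$, for arbitrary dynamics, when the context remains hidden in most episodes. The two bounds determine the regret exponent of every score channel (Theorem~\ref{thm:scores} and Table~\ref{tab}).

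\section{Preliminaries}

\begin{definition}[LMDP-$\Psi$ with a fixed channel]
A \emph{channel} $\I=(\I_m)_{m\in[M]}$, $M\ge2$, is a family of distributions on a signal space $\mathcal I$. An \emph{instance} $\theta$ consists of a prior $p$ on $[M]$ and kernels $T_m(o,s'\mid s,a)$, with $S$ states, $A\ge2$ actions and a finite observation set $\mO$. An episode draws a hidden context $m\sim p$, shows the agent a signal $\iota\sim\I_m$, and runs $T_m$ for $H$ steps from a fixed state. Observation $o$ carries a known reward $r(o)\in[-1,1]$.
\end{definition}

In~\cite{source}, $o$ and $s'$ are conditionally independent. Our hard instances have that form, and our upper bound allows any kernel.

A policy $\pi$ assigns a history-dependent decision rule $\pi(\iota)$ to each signal. Its expected return is $V_\theta^\pi$. An algorithm that executes $\pi^1,\dots,\pi^K$ has regret $\sum_k(\max_\pi V_\theta^\pi-V_\theta^{\pi^k})$. We write $\Reg^*_K(\I)$ for the minimax expected regret over all instances and reward functions of the given sizes, when the learner knows $\I$, $r$ and $K$. The following assumption of~\cite{source} is needed only for upper bounds.

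\begin{assumption}[$\alpha$-revealing channel]\label{ass}
For some $\alpha\in(0,1]$, we have $\|\sum_m x_m\I_m\|_1\ge\alpha\|x\|_1$ whenever $\sum_m x_m=0$.
\end{assumption}

\paragraph{Notation}
Measures are identified with their densities, and sums over a continuous $\mathcal I$ are integrals. A \emph{test} is a function $\phi:\mathcal I\to[0,1]$, and $P\phi=\sum_\iota P(\iota)\phi(\iota)$. For nonnegative measures let $\Hel(P,Q)=\sum(\sqrt P-\sqrt Q)^2$. This quantity does not increase under marginalization, and for probability measures $\TV(P,Q)=\frac12\|P-Q\|_1\le\sqrt{\Hel(P,Q)}$. The symbol $\lesssim$ hides an absolute constant. The symbol $\leP$ hides a fixed polynomial in $M,S,A,|\mO|,H,\log K$ that does not depend on the channel.

\section{Related Work}

LMDPs admit polynomial $\sqrt K$ regret when the context is disclosed after every episode~\cite{kwon21}, and so do POMDPs whose hidden states are disclosed in hindsight~\cite{lee}. Without such disclosure, there are sample complexity bounds that are exponential in $M$~\cite{kwon24}, or that require separated dynamics~\cite{chen24}. We make no assumption on the dynamics.

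Chen et al.~\cite{chen23} obtained a $K^{2/3}$ lower bound for multi-step revealing POMDPs by making informative actions costly. The construction in~\cite{source} combines this idea with the combination lock of~\cite{kwon21}. We reuse that lock. We also reuse the device from~\cite{source} of hiding a small mass of lock contexts among reference contexts. Our algorithm modifies optimistic maximum likelihood estimation~\cite{liu}, and its analysis uses the classical expansion of a square-root likelihood ratio~\cite[Ch.~7]{vdv}.

Signals that only one context can emit resemble anchor words in topic models~\cite{agm}, and the role of likelihood-ratio tails is familiar from sparse mixture detection~\cite{dj}. In partial monitoring, finite games have only the nontrivial sublinear exponents $1/2$ and $2/3$~\cite{bartok}, while infinite games have a continuum~\cite{lattimore}. Those results allow dependence on the number of actions, which here would be the number of policies.

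\paragraph{Existing Techniques Do Not Cover a Given Channel.}
\begin{itemize}
\item \emph{The lock needs an exactly balanced posterior.} Any imbalance leaks its combination. A general channel has no balanced signal, and its unbalanced signals may offer free exploration. We overcome both problems with a proper scoring rule~\cite{gr} whose optimal report physically rebalances the posterior.
\item \emph{The $\sqrt K$ bound of~\cite{source} has a weaker comparator.} It competes only with policies that ignore the signal. We compete with all policies, so the algorithm can afford to ignore the signal only in a vanishing fraction of episodes.
\end{itemize}

\section{Learning in LMDP-$\Psi$ with a Fixed Channel}

Our lower bounds use a set of $d$ contexts and require, for an absolute constant $C_0$,
\begin{equation}\label{eq:size}
16\le K\le A^{2d},\qquad S\ge C_0d^2\log K,\qquad H\ge C_0d\log K,\qquad |\mO|\ge3 .
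\end{equation}
As in~\cite{source}, the range of $K$ is exponentially long, which is what rules out better rates with a polynomial prefactor.

\subsection{Warm Up: Missing Labels and Wrong Labels}

\begin{theorem}\label{thm:labels}
Let $M\ge3$ and assume~\eqref{eq:size} with $d=M-1$.
\begin{enumerate}
\item[(a)] If the signal is $m$ with probability $\alpha$ and blank otherwise, then $\Reg_K^*(\I)\leP \sqrt K/\alpha+1/\alpha^2$.
\item[(b)] If the signal is $m$ with probability $\alpha$ and uniform on $[M]$ otherwise, then $\Reg_K^*(\I)\geP(1-\alpha)^{4/3}K^{2/3}$.
\item[(c)] Suppose the signal is blank with probability $1/2$, and otherwise is $m$, resampled uniformly with probability $\eta\le1/2$. Then $\sqrt K+\eta^{1/3}K^{2/3}\leP\Reg_K^*(\I)\leP\sqrt K+\eta^{1/3}K^{2/3}$.
\end{enumerate}
\end{theorem}

This follows from the general results below. All consequences of those results are derived in Appendix~\ref{app:examples}.

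\subsection{What Does $\alpha$ Miss?}

The channels in (a) and (b) are both exactly $\alpha$-revealing. They differ in how well they expose a \emph{small} mass of one context hidden among the others.

\begin{definition}[ROC curve and its regret functional]
For distributions $P,Q$, let $f_{P,Q}(q)=\min\{Q\phi: \phi\text{ a test},\ P\phi=q\}$. For such a curve $f$, define
\[
\RK(f)=\min_{0<q\le1}\Big\{Kq+\frac{\sqrt{1+Kf(q)}}{q}\Big\}.
\]
For a nonempty proper subset $D\subset[M]$, let $P_D$ and $Q_D$ be the averages of $\I_m$ over $m\in D$ and over $m\notin D$. Put $f_D=f_{P_D,Q_D}$ and $f_m=f_{\{m\}}$. The \emph{overlap} of $D$ is $\rho_D=\sum_\iota\min_{m\in D}\I_m(\iota)$.
\end{definition}

Thus $f(q)$ is the least false-alarm rate at detection rate $q$. It is nondecreasing and at most $q$. The inequality $Kq+1/q\ge2\sqrt K$ and the choice $q=K^{-1/3}$ give
\begin{equation}\label{eq:range}
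2\sqrt K\le\RK(f)\le(1+\sqrt2)K^{2/3}.
\end{equation}

To interpret $\RK$, suppose the agent explores whenever a test fires. This costs about $Kq$. A hidden mass $\epsilon$ then contributes $Kq\epsilon$ observations, against fluctuations of order $\sqrt{1+Kf(q)}$. The second term of $\RK$ is the loss $K\epsilon$ from the largest mass that goes unnoticed.

\subsection{Hardness for Every Channel}

\begin{theorem}\label{thm:lower}
Let $\I$ be any channel and let $D\subset[M]$ have size $2\le d<M$. Under~\eqref{eq:size},
\[
\Reg_K^*(\I)\gtrsim\frac{\rho_D}{Md^2\log K}\,\RK(f_D).
\]
This holds even if the prior is known to be uniform.
\end{theorem}

\begin{corollary}\label{cor:bounded}
Let $M\ge3$ and suppose $\I_m\le\Lambda\,\I_{m'}$ for all $m,m'$. Under~\eqref{eq:size} with $d=M-1$, we have $\Reg_K^*(\I)\gtrsim K^{2/3}/(\Lambda^{4/3}M^3\log K)$.
\end{corollary}

These bounds also apply when the channel is unknown. The bound of~\cite{source}, on its own channel, has an additional factor $(A/\alpha^2)^{1/3}$, which we do not pursue.

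\subsection{Exploring on Confident Signals is Sufficient}

Let $\Theta$ be a finite class of instances that contains the true instance $\theta^*$. For each $m$, let $q_m$ attain the minimum in $\RK(f_m)$, and let the test $\phi_m$ attain $f_m(q_m)$. Algorithm~\ref{alg} normally follows an optimistic policy. When one of these tests fires, it acts as if it had received an independent signal.

\begin{algorithm}[h]
\caption{Optimistic MLE with Signal Resampling}\label{alg}
\begin{algorithmic}[1]
\STATE Set $\beta=2\log(|\Theta|/\delta)$ and $\psi(\iota)=\max_m\max\{q_m,\phi_m(\iota)\}$
\FOR{$k=1,\dots,K$}
\STATE Let $\ell_k(\theta)$ be the log-likelihood of the signals and trajectories of episodes $1,\dots,k-1$
\STATE Choose $(\theta^k,\pi^k)$ to maximize $V_\theta^\pi$ subject to $\ell_k(\theta)\ge\max_{\theta'\in\Theta}\ell_k(\theta')-\beta$
\STATE Observe $\iota^k$ and toss a coin that lands heads with probability $\psi(\iota^k)$
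\STATE On heads, draw $\iota'\sim\frac1M\sum_m\I_m$ and play $\pi^k(\iota')$. On tails, play $\pi^k(\iota^k)$
\ENDFOR
\end{algorithmic}
\end{algorithm}

\begin{theorem}\label{thm:upper}
Let Assumption~\ref{ass} hold, $K\ge2$ and $\delta\le1/2$. With probability at least $1-\delta$, the regret of Algorithm~\ref{alg} is
\[
\lesssim \frac{M^4S^2A|\mO|H^3\log(|\Theta|/\delta)\log K}{\alpha}\;\max_m\RK(f_m).
\]
Moreover, over the class of all instances, $\Reg^*_K(\I)\leP\alpha^{-1}\max_m\RK(f_m)$.
\end{theorem}

There is no dependence on the size of $\mathcal I$ or on the smallest prior weight.

\begin{corollary}\label{cor:anchor}
Suppose each context $m$ has a set of signals of $\I_m$-probability at least $\alpha$ that has probability zero under every other context. Then $\Reg_K^*(\I)\leP\sqrt K/\alpha+1/\alpha^2$.
\end{corollary}

\subsection{The Exact Exponent for Score Channels}

Fix two distributions $\nu_0\ne\nu_1$. Their \emph{score channel} emits $M$ independent scores $\iota=(\iota_1,\dots,\iota_M)$. The score of the true context has law $\nu_1$, and the others have law $\nu_0$. The \emph{regret exponent} $\gamma^*$ is the infimum of all $\gamma$ for which there is a constant $C$ such that
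\[
\Reg_K^*(\I)\le(MSA|\mO|H)^C K^\gamma\qquad\text{for all }M,S,A,|\mO|,H,K .
\]

\begin{theorem}\label{thm:scores}
For every pair $\nu_0\neq\nu_1$, with $f=f_{\nu_1,\nu_0}$,
\[
\gamma^*=\limsup_{K\to\infty}\frac{\log\RK(f)}{\log K}.
\]
In particular, if $\log f(q)/\log q\to\lambda\in[1,\infty]$ as $q\to0$, then $\gamma^*=(3-\lambda)/(4-\lambda)$ for $\lambda\le2$, and $\gamma^*=1/2$ for $\lambda\ge2$.
\end{theorem}

The Neyman--Pearson lemma gives $\lambda$ in standard examples.
\begin{itemize}
\item For $N(0,1)$ and $N(\mu,1)$ we have $\lambda=1$. So $\gamma^*=2/3$ however large $\mu$ is.
\item For exponential laws with means $1$ and $\lambda>1$ we have $f(q)=q^\lambda$. So every exponent in $[1/2,2/3)$ occurs too.
\item For scores in a finite alphabet, $\gamma^*=1/2$ if some symbol has $\nu_1>0=\nu_0$, and $\gamma^*=2/3$ otherwise.
\end{itemize}

\section{Analysis}

\subsection{Upper Bound}

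If the context were observed, an instance would be a single MDP. Its step $0$ starts at a root $z_0$ and draws $y_0=m$. Its step $t\ge1$ draws $y_t=(o_t,s_{t+1})$ from $z_t=(m,s_t,a_t)$. Write $T_\theta(y\mid z)$ for this kernel and $T_*=T_{\theta^*}$. Let $n^\pi(z)$ be the expected number of visits to $z$ under $\theta^*$ and $\pi$. Define
\[
e_\theta(z)=\Hel\big(T_\theta(\cdot\mid z),T_*(\cdot\mid z)\big),\qquad \Err(\theta,\pi)=\sum_z n^\pi(z)e_\theta(z).
\]
The value error is linear in a vector of polynomial dimension, up to this \emph{squared} distance.

\begin{lemma}\label{lem:expand}
There are vectors $\varphi(\pi)$ and $g_\theta$ of dimension at most $2MS^2A|\mO|$, with $\|\varphi(\pi)\|_2\le4H^2$ and $\|g_\theta\|_2\le2\sqrt{MSA}$, such that
\[
\big|V_\theta^\pi-V_{\theta^*}^\pi-\langle\varphi(\pi),g_\theta\rangle\big|\le9H^2\Err(\theta,\pi).
\]
\end{lemma}

Optimism handles the linear part at the rate $\sqrt K$. Resampling is needed only for the remainder. Let $\tilde\pi$ denote $\pi$ executed as in lines 5--6 of the algorithm. Let $h(\theta,\pi)$ be $\Hel$ between the laws of (signal, coin, trajectory) under $\theta$ and $\theta^*$ when $\tilde\pi$ is played.

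\begin{lemma}\label{lem:unmix}
With $R=\max_m\RK(f_m)$ and $h=h(\theta,\pi)$,
\[
\Err(\theta,\pi)\le128HM^2R\Big(h+\frac M\alpha\sqrt{h/K}\Big).
\]
\end{lemma}

The likelihood constraint bounds the sum of $h$ over past episodes by $2\beta$, so the remainder contributes order $R$. Appendix~\ref{app:upper} gives the proofs.

\subsection{Lower Bound}

We make the agent pay for entering the lock with an unbalanced posterior. The payment is quadratic in the imbalance, and so is the information that the lock leaks. The agent therefore buys information at a bounded rate, whatever the channel is.

Relabel the contexts so that $D=[d]$, and take the uniform prior. Fix $\epsilon\in(0,1]$, to be chosen later, and set
\[
L=\log K,\quad n=\lceil\log_2(1+KL)\rceil,\quad \Delta=\frac{L}{2^n-1}\le\frac1K,\quad \kappa=\frac1{2(d-1)L+2}.
\]
To \emph{end with reward} $c\in\{-1,0,1\}$ means to enter a state that emits $c$ once and then moves to an absorbing state. All other rewards are zero. An episode has three stages.

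\paragraph{Choosing a Payer.}
The agent names a context $j\in D$ by walking down a binary tree. The state remembers $j$ throughout the next stage.

\paragraph{Rebalancing.}
There is one step for each pair $(m,i)$ with $m\in D\setminus\{j\}$ and $0\le i<n$, followed by a closing step. An independent clock selects at most one step for an \emph{audit}. It selects $(m,i)$ with probability $\kappa2^i\Delta$ and the closing step with probability $\kappa$. These probabilities sum to $1/2$. The clock is implemented by its hazard rates, which depend only on the state.
\begin{itemize}
\item At step $(m,i)$, the action specifies a bit $\chi_{m,i}$. If the step is audited, the episode ends with reward $-\chi_{m,i}$ in context $j$, and with reward $0$ in other contexts. If it is not audited, the context is $m$, and $\chi_{m,i}=1$, then the episode ends with reward $0$ with probability $1-e^{-2^i\Delta}$. In all other cases it continues.
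\item If the closing step is audited, the episode ends with reward $-1$ for contexts in $D$, and $0$ for the others. If it is not audited, contexts outside $D$ enter the lock. Contexts in $D$ enter it with probability $\epsilon$, and otherwise end with reward $0$.
\end{itemize}

\paragraph{The Lock in the Reference Model.}
The lock has positions $1,\dots,d$. In the reference model $\theta_0$, position $t<d$ ends the episode with reward $0$ with probability $1/(d-t+1)$, and otherwise advances. Position $d$ ends it with a uniform reward in $\{-1,1\}$.

\paragraph{Hard Instances.}
There is an instance $\theta_u$ for each action sequence $u$ of length $d$. It differs from $\theta_0$ only inside the lock, and only for contexts in $D$. Let $a_t$ be the action at position $t$.
\begin{itemize}
\item At position $t<d$, contexts $1,\dots,t$ end with reward $0$ if $a_t\ne u_t$. Context $t+1$ ends with reward $0$ if $a_t=u_t$. In all other cases the episode advances.
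\item At position $d$, context $1$ receives reward $1$ if $a_d=u_d$. In all other cases the reward is uniform in $\{-1,1\}$.
\end{itemize}
All these instances have $O(d^2\log K)$ states, horizon $O(d\log K)$ and three observations.

\paragraph{Proof Overview.}
Until an episode ends, its states and observations are determined by the actions. A deterministic decision rule is therefore a triple $(j,x,a)$. Here $x_j=0$, $x_m=\sum_i\chi_{m,i}2^i\Delta\in\{0,\Delta,\dots,L\}$ for $m\ne j$, and $a=a_{1:d}$.

Fix a signal $\iota$, and let $b_m=\I_m(\iota)/M$ be its joint density with context $m$. With $m$ ranging over $D$, define
\[
b_D=\sum_m b_m,\quad \bmin=\min_m b_m,\quad w_m=b_me^{-x_m},
\]
\[
C(j,x)=b_j\sum_m x_m+\sum_m w_m,\qquad G=\sum_m\big(\sqrt{w_m}-\sqrt{\bmin}\big)^2 .
\]
The audits charge $\kappa C(j,x)$ in expectation, weighted by the density of $\iota$. Context $m\in D$ enters the lock with mass $\epsilon w_m/2$, so $G$ measures imbalance. Each term of $G$ is at most $b_m$, hence $G\le b_D$.

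\begin{lemma}[Imbalance is costly]\label{lem:steer}
Let $C^\circ=\bmin\sum_m(1+\log(b_m/\bmin))$, with $C^\circ=0$ if $\bmin=0$. Every $(j,x)$ satisfies $C(j,x)\ge C^\circ+G$. Some $(j,x)$ satisfies $C(j,x)\le C^\circ+2b_D/K$ and $w_1\ge\bmin$.
\end{lemma}

\begin{lemma}[Only imbalance or a correct guess is informative]\label{lem:lock}
The signal $\iota$ contributes $-\kappa C(j,x)$ to the value in $\theta_0$, and $-\kappa C(j,x)+\frac\epsilon2w_1\one\{a=u\}$ to the value in $\theta_u$. Its contribution to $\Hel$ between the two episode laws is zero if $b_D=0$, and otherwise is at most
\[
2d^2\epsilon^2\,\frac{G+b_D\one\{a=u\}}{\epsilon+Q_D(\iota)/P_D(\iota)} .
\]
\end{lemma}

The ratio $G/b_D$ lies in $[0,1]$, so the learner's choice of imbalances amounts to a test. Small regret in $\theta_0$ forces this test to have a small detection rate. The ROC curve then limits the information it collects.

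\begin{lemma}\label{lem:roc}
Let $R=\RK(f_{P,Q})$. Every test $\phi$ with $P\phi\le R/(2K)$ satisfies
\[
\sum_{\iota:P(\iota)>0}\frac{P(\iota)\phi(\iota)}{\epsilon+Q(\iota)/P(\iota)}\le\frac2{R\epsilon}+\frac K{R^2}\big(4\log(1+1/\epsilon)+8\big).
\]
\end{lemma}

We take $\epsilon$ slightly below $R/K$. The learner then cannot tell a typical $\theta_u$ from $\theta_0$, and loses order $K\epsilon\rho_D/M$. Appendix~\ref{app:lower} gives the proofs.

\section{Conclusion}

The $K^{2/3}$ rate for LMDP-$\Psi$ is unavoidable on ordinary, accurate channels. It improves when some signals identify a context with very few false alarms, and for score channels the ROC curve gives the exact improvement.

Two questions remain open. First, our upper bound requires a known channel and is polynomial in $|\mO|$, while the $K^{2/3}$ bound of~\cite{source} has neither restriction. We do not know the rates without these restrictions. Second, the upper bound uses single contexts and the lower bound uses sets of overlapping contexts. The two need not match when a channel confuses only a few contexts at a time.

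\begin{thebibliography}{99}\small
\bibitem{agm} S. Arora, R. Ge, A. Moitra. Learning topic models: going beyond SVD. FOCS, 2012.
\bibitem{auer} P. Auer, N. Cesa-Bianchi, Y. Freund, R. Schapire. The nonstochastic multiarmed bandit problem. \emph{SIAM J. Comput.}, 2002.
\bibitem{bartok} G. Bart\'ok, D. Foster, D. P\'al, A. Rakhlin, C. Szepesv\'ari. Partial monitoring: classification, regret bounds, and algorithms. \emph{Math. Oper. Res.}, 2014.
\bibitem{chen24} F. Chen, C. Daskalakis, N. Golowich, A. Rakhlin. Near-optimal learning and planning in separated latent MDPs. COLT, 2024.
\bibitem{chen23} F. Chen, H. Wang, C. Xiong, S. Mei, Y. Bai. Lower bounds for learning in revealing POMDPs. ICML, 2023.
\bibitem{dj} D. Donoho, J. Jin. Higher criticism for detecting sparse heterogeneous mixtures. \emph{Ann. Statist.}, 2004.
\bibitem{gr} T. Gneiting, A. Raftery. Strictly proper scoring rules, prediction, and estimation. \emph{JASA}, 2007.
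\bibitem{kwon21} J. Kwon, Y. Efroni, C. Caramanis, S. Mannor. RL for latent MDPs: regret guarantees and a lower bound. NeurIPS, 2021.
\bibitem{source} J. Kwon, Y. Efroni, S. Mannor, C. Caramanis. Prospective side information for latent MDPs. ICML, 2024. arXiv:2310.07596.
\bibitem{kwon24} J. Kwon, S. Mannor, C. Caramanis, Y. Efroni. RL in latent MDPs is tractable: online guarantees via off-policy evaluation. arXiv:2406.01389, 2024.
\bibitem{lattimore} T. Lattimore. Minimax regret for partial monitoring: infinite outcomes and Rustichini's regret. COLT, 2022.
\bibitem{lee} J. Lee, A. Agarwal, C. Dann, T. Zhang. Learning in POMDPs is sample-efficient with hindsight observability. ICML, 2023.
\bibitem{liu} Q. Liu, A. Chung, C. Szepesv\'ari, C. Jin. When is partially observable reinforcement learning not scary? COLT, 2022.
\bibitem{vdv} A. van der Vaart. \emph{Asymptotic Statistics}. Cambridge University Press, 1998.
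\end{thebibliography}

\appendix

\section{Auxiliary Lemmas}

The first three lemmas are standard in substance. Versions appear in~\cite{source}, \cite{liu} and~\cite{lattimore}, respectively.

\begin{lemma}\label{lem:cond}
For joint laws $P(z)T(y\mid z)$ and $P'(z)T'(y\mid z)$,
\[
\textstyle\sum_zP(z)\Hel(T(\cdot\mid z),T'(\cdot\mid z))\le4\Hel(PT,P'T').
\]
\end{lemma}
\begin{proof}
By the triangle inequality, $\|\sqrt{PT}-\sqrt{PT'}\|_2\le\|\sqrt{PT}-\sqrt{P'T'}\|_2+\|\sqrt{P'}-\sqrt P\|_2$. The last term is at most the one before it.
\end{proof}

\begin{lemma}\label{lem:eluder}
Let $\varphi_k,g_k\in\mathbb R^N$ satisfy $\|\varphi_k\|_2\le a$, $\|g_k\|_2\le b$ and $\sum_{j<k}|\langle\varphi_j,g_k\rangle|\le\Gamma$ for all $k\le K$, where $a,b>0$. Then $\sum_k|\langle\varphi_k,g_k\rangle|\le12N(\Gamma+ab)\log(K+1)$.
\end{lemma}
\begin{proof}
Define the norm $F_k(g)=a\|g\|_2+\sum_{j<k}|\langle\varphi_j,g\rangle|$ and let $J_k=\int e^{-F_k}$. Put $v=g_k/(\Gamma+ab)$ and $t_k=|\langle\varphi_k,v\rangle|$. Then $F_k(v)\le1$ and $t_k\le1$.

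Draw $g$ with density $e^{-F_k}/J_k$. Translation by $v$ changes this density by at most a factor $e$, and maps the set $\{|\langle\varphi_k,g\rangle|<t_k/2\}$ into its complement. So the complement has probability at least $1/(1+e)>1/4$. Hence
\[
J_{k+1}/J_k=\E e^{-|\langle\varphi_k,g\rangle|}\le1-\tfrac14(1-e^{-t_k/2})\le e^{-t_k/12}.
\]
Finally, $F_{K+1}\le(K+1)F_1$ gives $J_{K+1}/J_1\ge(K+1)^{-N}$.
\end{proof}

\begin{lemma}\label{lem:change}
Let $\PP,\PP'$ be two laws of a sequence of $K$ observations. Let $h_k$ be $\Hel$ between their conditional laws of observation $k$ given the past. Then $\TV(\PP,\PP')\le\frac14+16\,\E_{\PP}\sum_kh_k$.
\end{lemma}
\begin{proof}
Note that $h_k$ is a function of the past. Let $\PP''$ use the kernel of $\PP'$ at step $k$ if $\sum_{j\le k}h_j\le1/16$, and the kernel of $\PP$ otherwise. The conditional distances $h''_k$ between $\PP$ and $\PP''$ sum to at most $1/16$ on every path. The affinity $\sum\sqrt{\PP\PP''}$ is the expectation of $\prod_k(1-h''_k/2)$ under the normalized geometric means of the kernels. It is therefore at least $1-1/32$, which gives $\TV(\PP,\PP'')\le1/4$.

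The laws $\PP'$ and $\PP''$ agree on the event $F=\{\sum_kh_k\le1/16\}$. So for any event $B$,
\[
\PP'(B)\ge\PP''(B\cap F)\ge\PP(B)-\PP(F^c)-\tfrac14 .
\]
Apply Markov's inequality to $\PP(F^c)$.
\end{proof}

\begin{lemma}\label{lem:scalar}
For $v,v',c,c'\ge0$ and $t=|\sqrt{v+c}-\sqrt{v'+c'}|$,
\[
(\sqrt v-\sqrt{v'})^2\le16t^2+4t\sqrt c+2|c-c'|.
\]
\end{lemma}
\begin{proof}
Let $s=|\sqrt v-\sqrt{v'}|$. The claim is clear if $s\le4t$. Otherwise $2t\sqrt v\le s\sqrt v/2\le|v-v'|/2$. Also
\[
|v-v'|\le t(2\sqrt{v+c}+t)+|c-c'|\le2t\sqrt v+2t\sqrt c+t^2+|c-c'|.
\]
Thus $s^2\le|v-v'|\le4t\sqrt c+2t^2+2|c-c'|$.
\end{proof}

\section{Proof of Upper Bounds}\label{app:upper}

\subsection{Proof of Lemma~\ref{lem:expand}}

All expectations are under $\theta^*$ and $\pi$. For $0\le t\le H$, set
\[
\xi_t=\sqrt{\frac{T_\theta(y_t\mid z_t)}{T_*(y_t\mid z_t)}}-1,\qquad Y_t=\prod_{s>t}(1+\xi_s),\qquad Z=\prod_{s\ge0}(1+\xi_s).
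\]
The channel and the policy are the same in both instances, so $Z^2$ is the likelihood ratio of (context, signal, trajectory). Conditionally on $z_t$ and everything before it,
\[
\E(1+\xi_t)^2\le1,\qquad \E\xi_t^2\le e_\theta(z_t),\qquad -2\E\xi_t=e_\theta(z_t).
\]
Let $a_t=\|\xi_t\|_{L^2}$ and $\Err=\Err(\theta,\pi)$. It follows that $\|\xi_tY_t\|_{L^2}\le a_t$ and $\sum_ta_t^2\le\Err$. Since $Y_t-1=\sum_{s>t}\xi_sY_s$, we also have $\|Y_t-1\|_{L^2}\le\sum_{s>t}a_s$. Telescoping gives
\[
U:=Z^2-1-2\sum_t\xi_t=\sum_t\xi_t^2Y_t^2+2\sum_t\xi_t(Y_t+1)(Y_t-1).
\]
By Cauchy--Schwarz, $\E|U|\le\sum_ta_t^2+4\sum_{t<s}a_ta_s\le2(\sum_ta_t)^2\le2(H+1)\Err$. The mass that $\theta$ puts outside the support of $\theta^*$ is $1-\E Z^2=\Err-\E U\le(2H+3)\Err$. If $X\in[-H,H]$ denotes the return, then
\[
\Big|V_\theta^\pi-V_{\theta^*}^\pi-2\E\Big[X\sum_t\xi_t\Big]\Big|\le H(4H+5)\Err\le9H^2\Err .
\]
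Let $N(z,y)$ count the transitions from $z$ to $y$ in the episode. Define
\[
g_\theta(z,y)=\sqrt{T_\theta(y\mid z)}-\sqrt{T_*(y\mid z)},\qquad \varphi(\pi)(z,y)=\frac{2\E[XN(z,y)]}{\sqrt{T_*(y\mid z)}},
\]
with $0/0=0$. Then $2\E[X\sum_t\xi_t]=\langle\varphi(\pi),g_\theta\rangle$. There are at most $2MSA$ values of $z$, which bounds $\|g_\theta\|_2$. The bound on $\varphi$ follows from $|\varphi(\pi)(z,y)|\le2Hn^\pi(z)\sqrt{T_*(y\mid z)}$ and $\sum_zn^\pi(z)=H+1$. \qed

\subsection{Proof of Lemma~\ref{lem:unmix}}

The choice of $q_m$ gives
\begin{equation}\label{eq:q}
q_m\le R/K,\qquad 1/q_m\le R,\qquad \sqrt{f_m(q_m)}/q_m\le R/\sqrt K .
\end{equation}
For a trajectory $\tau$, let $\mu_m(\tau)=p_m\prod_tT_m(o_t,s_{t+1}\mid s_t,a_t)$ in $\theta^*$. Let $\pi(\tau\mid\iota)$ be the product of the action probabilities. Put
\[
\pi_m(\tau)=\sum_\iota\I_m(\iota)\pi(\tau\mid\iota),\qquad \bar\pi=\frac1M\sum_m\pi_m,\qquad v_m=\mu_m\bar\pi .
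\]
Primes denote the same quantities in $\theta$. Both $v$ and $v'$ are probability laws of $(m,\tau)$. Under $\pi$, this pair has law $\mu_m\pi_m$. Apply Lemma~\ref{lem:cond} to each $(z_t,y_t)$ and use $\pi_m\le M\bar\pi$:
\begin{equation}\label{eq:label}
\Err(\theta,\pi)\le4(H+1)\sum_m\Hel(\mu_m\pi_m,\mu'_m\pi_m)\le8HM\sum_m\Hel(v_m,v'_m).
\end{equation}

The outcome $(\iota,\text{heads},\tau)$ has density $\psi(\iota)\sum_j\I_j(\iota)v_j(\tau)$. Hence
\begin{equation}\label{eq:heads}
h\ge\sum_{\iota,\tau}\psi(\iota)\Big(\sqrt{\textstyle\sum_j\I_j(\iota)v_j(\tau)}-\sqrt{\textstyle\sum_j\I_j(\iota)v'_j(\tau)}\Big)^2 .
\end{equation}
Fix $m$. We use~\eqref{eq:heads} in two ways.

First, take any $x\in\mathbb R^M$ with sum $s$, and write $\I x=\sum_jx_j\I_j$. Then $|s|\le\|\I x\|_1$. Applying Assumption~\ref{ass} to $x-se_1$ gives $\|x\|_1\le3\|\I x\|_1/\alpha$. Since $\psi\ge q_m$, inequality~\eqref{eq:heads} yields
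\[
\|v-v'\|_1\le(6/\alpha)\sqrt{h/q_m}.
\]

Second, let $c=\sum_{j\ne m}(\I_j\phi_m/q_m)v_j$. Use $\psi\ge\phi_m$ in~\eqref{eq:heads} and marginalize over $\iota$ to get
\[
\Hel(v_m+c,v'_m+c')\le h/q_m .
\]
Each coefficient in $c$ is at most $\zeta:=Mf_m(q_m)/q_m\le M$. So $\|c\|_1\le\zeta$ and $\|c-c'\|_1\le\zeta\|v-v'\|_1$.

Now sum Lemma~\ref{lem:scalar} over $\tau$ and apply Cauchy--Schwarz:
\[
\Hel(v_m,v'_m)\le\frac{16h}{q_m}+\Big(4\sqrt\zeta+\frac{12\zeta}\alpha\Big)\sqrt{\frac h{q_m}}\le16Rh+\frac{16MR}\alpha\sqrt{\frac hK}.
\]
The last step uses $\zeta\le\sqrt{M\zeta}$ and~\eqref{eq:q}. Substitute this into~\eqref{eq:label}. \qed

\subsection{Proof of Theorem~\ref{thm:upper}}

We may assume $K\ge MSA$, since regret never exceeds $2HK$. Then $\sqrt{MSA}\le R$ by~\eqref{eq:range}.

\paragraph{Concentration.}
The square root of a likelihood ratio has mean $1-\Hel/2\le e^{-\Hel/2}$. So for each $\theta$, the process
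\[
\exp\Big(\tfrac12\Big[\ell_k(\theta)-\ell_k(\theta^*)+\sum_{j<k}h(\theta,\pi^j)\Big]\Big)
\]
is a nonnegative supermartingale that starts at $1$. By Ville's inequality and a union bound, with probability at least $1-\delta$ the bracket is at most $\beta$ for all $k$ and $\theta$. On this event, $\theta^*$ is always feasible in line 4, and $\sum_{j<k}h(\theta^k,\pi^j)\le2\beta$ for all $k$. Note that $\beta\ge1$.

\paragraph{Cost of resampling.}
For $j\ne m$ we have $\I_j\phi_m\le(M-1)f_m(q_m)\le(M-1)q_m$. Thus in any context the probability of heads is at most $(2+(M-1)^2)\max_mq_m\le M^2R/K$. Therefore
\begin{equation}\label{eq:cost}
|V_\theta^{\tilde\pi}-V_\theta^\pi|\le2HM^2R/K\qquad\text{for all }\theta,\pi .
\end{equation}

\paragraph{The remainder.}
Put $\Gamma=HM^3\beta R/\alpha$. Lemma~\ref{lem:unmix} and Cauchy--Schwarz give $\sum_{j<k}\Err(\theta^k,\pi^j)\lesssim\Gamma$. Apply Lemma~\ref{lem:eluder} to the nonnegative vectors $n^{\pi^k}$ and $e_{\theta^k}$, whose norms are $O(H)$ and $O(\sqrt{MSA})$. We obtain
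\[
\sum_k\Err(\theta^k,\pi^k)\lesssim MSA\,\Gamma\log K .
\]

\paragraph{The linear part.}
We have $|V_\theta^{\tilde\pi}-V_{\theta^*}^{\tilde\pi}|\le2H\sqrt{h(\theta,\pi)}$. Together with~\eqref{eq:cost} and Lemma~\ref{lem:expand}, this gives
\[
\sum_{j<k}|\langle\varphi(\pi^j),g_{\theta^k}\rangle|\lesssim H\sqrt{K\beta}+HM^2R+H^2\Gamma\lesssim H^2\Gamma .
\]
Lemma~\ref{lem:eluder} now yields $\sum_k|\langle\varphi(\pi^k),g_{\theta^k}\rangle|\lesssim MS^2A|\mO|H^2\Gamma\log K$.

By optimism and~\eqref{eq:cost}, the regret of the executed policies $\tilde\pi^k$ is at most $2HM^2R+\sum_k(V_{\theta^k}^{\pi^k}-V_{\theta^*}^{\pi^k})$. Lemma~\ref{lem:expand} and the two sums above prove the first claim.

\paragraph{All instances.}
Round the prior and each row of each kernel to a grid, within total variation $1/((H+1)K^2)$. The rounded instances form a class with $\log|\Theta|\leP1$. Run the algorithm on this class with $\delta=1/K$. Rounding changes each value by at most $2H/K^2$, and changes the law of the whole interaction by at most $1/K$ in total variation. So it changes the expected regret by $O(H)$. The failure event contributes another $O(H)$. \qed

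\section{Lower Bound Proofs}\label{app:lower}

\subsection{Proof of Lemma~\ref{lem:steer}}

If $\bmin=0$, then $C(j,x)\ge\sum_mw_m=G$. Choosing $j$ with $b_j=0$ and $x_m=L$ for $m\ne j$ gives $C(j,x)=b_D/K$.

Now let $b=\bmin>0$. We have $b_j\ge b$ and $x_m=\log(b_m/w_m)\ge0$. Using $\log t\le2(\sqrt t-1)$,
\[
C(j,x)-C^\circ\ge\sum_m\Big(w_m-b-b\log\frac{w_m}b\Big)\ge\sum_m(\sqrt{w_m}-\sqrt b)^2=G .
\]
For the second claim, choose $j$ with $b_j=b$. Let $x_m$ be the largest grid point not exceeding $\log(b_m/b)$. Then $b_jx_m\le b\log(b_m/b)$ and
\[
b\le w_m\le\max\{be^\Delta,b_me^{-L}\}\le b+2b_m/K .
\]
Sum over $m$. \qed

\subsection{Proof of Lemma~\ref{lem:lock}}

During rebalancing, context $j$ can be stopped only by an audit. The audits before the closing step therefore charge $\kappa b_j\sum_mx_m$. Context $m\in D$ is present at a closing audit with probability $\kappa e^{-x_m}$, so that audit charges $\kappa\sum_mw_m$.

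Fix $a$, and follow all contexts of $D$ through the lock of $\theta_u$. By induction on $t$, position $t$ is reached by exactly one of $1,\dots,t$ and by all of $t+1,\dots,d$. Indeed, at $t<d$ exactly one of these contexts leaves. It is context $t+1$ if $a_t=u_t$, and the survivor among $1,\dots,t$ otherwise. Hence there is a permutation $\sigma$ of $D$ such that context $\sigma(t)$ ends at position $t$. Also, $\sigma(d)=1$ exactly when $a_{1:d-1}=u_{1:d-1}$. This proves the value formulas.

The two episode laws differ only on outcomes inside the lock. Let $W=\sum_{m\in D}w_m$ and $B=\sum_{m\notin D}b_m$. If $b_D=0$, the laws agree, so assume $W>0$.

Under $\theta_0$, each final position has mass $(\epsilon W+B)/(2d)$. At position $d$, this mass is split equally between the two rewards. Under $\theta_u$, the mass at $t<d$ changes by $\frac\epsilon2(w_{\sigma(t)}-W/d)$. The two masses at position $d$ change by $\frac\epsilon4(w_{\sigma(d)}-W/d\pm w_1\one\{a=u\})$. Since $(\sqrt p-\sqrt{p'})^2\le(p-p')^2/p$, the contribution to $\Hel$ is at most
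\[
\frac{d\epsilon^2}{2(\epsilon W+B)}\Big[\sum_m(w_m-W/d)^2+w_1^2\one\{a=u\}\Big].
\]
We have $\bmin\le b_j=w_j\le W\le b_D$. Hence $w_1^2\le Wb_D$, and
\[
\sum_m(w_m-W/d)^2\le\sum_m(w_m-\bmin)^2\le4WG .
\]
Finally, $B/b_D\ge Q_D/(dP_D)$ gives $W/(\epsilon W+B)\le d/(\epsilon+Q_D/P_D)$. \qed

\subsection{Proof of Lemma~\ref{lem:roc}}

For $z\ge0$ let $q(z)=P(\phi\one\{Q\le zP\})\le R/(2K)$. This restricted test shows that $f_{P,Q}(q)\le zq$ at $q=q(z)$. If $q>0$, the definition of $R$ gives $R\le R/2+\sqrt{1+Kzq}/q$. Equivalently, $q^2R^2/4\le1+Kzq$. Hence $q(z)\le2/R+4Kz/R^2$.

The sum in the lemma equals $\int_0^\infty q(z)(\epsilon+z)^{-2}dz$. Use the last bound on $[0,1]$, and use $q(z)\le R/(2K)$ on $[1,\infty)$. The integral is then at most
\[
\frac2{R\epsilon}+\frac{4K}{R^2}\log(1+1/\epsilon)+\frac R{2K}.
\]
By~\eqref{eq:range}, $R^3\le16K^2$, so the last term is at most $8K/R^2$. \qed

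\subsection{Proof of Theorem~\ref{thm:lower}}

Set $R=\RK(f_D)$, $c=1/(5000d^2\log K)$ and $\epsilon=cR/K\le1$.

Fix an algorithm and draw its random seed in advance, as part of the history. In episode $k$ it then uses a triple $(j,x,a)$ that depends on the past and on the signal. Write $G_k(\iota)$ and $a^k(\iota)$ for the resulting imbalance and lock sequence. Let $\PP_0,\E_0,\Reg_0$ and $\PP_u,\E_u,\Reg_u$ be the law of the interaction, its expectation and the expected regret in $\theta_0$ and $\theta_u$. We write $\mathrm{avg}_u$ for the average over all $A^d$ sequences.

\paragraph{Regret in the reference model.}
Lemmas~\ref{lem:steer} and~\ref{lem:lock}, with $\sum_\iota b_D\le1$, give
\[
\Reg_0\ge\kappa\Big(\E_0\sum_k\sum_\iota G_k(\iota)-2\Big).
\]
If $\Reg_0\ge\kappa R/4$ we are done, because $\kappa\ge1/(2d\log K)$. So assume $\Reg_0<\kappa R/4$.

\paragraph{Information.}
On the support of $P_D$, define
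\[
\phi(\iota)=\frac{\E_0\sum_kG_k(\iota)+KA^{-d}b_D(\iota)}{2KP_D(\iota)} .
\]
This is a test, since $G_k\le b_D\le P_D$. By~\eqref{eq:size} and~\eqref{eq:range}, we have $2\le R/4$ and $KA^{-d}\le\sqrt K\le R/2$. Hence $P_D\phi\le R/(2K)$.

Let $h_{u,k}$ be $\Hel$ between the conditional laws of episode $k$ in $\theta_0$ and $\theta_u$. Lemmas~\ref{lem:lock} and~\ref{lem:roc} give
\[
\mathrm{avg}_u\,\E_0\sum_kh_{u,k}\le4d^2K\epsilon^2\sum_\iota\frac{P_D(\iota)\phi(\iota)}{\epsilon+Q_D(\iota)/P_D(\iota)}\le4d^2\big[2c+c^2(4\log(1+1/\epsilon)+8)\big].
\]
Since $\log(1+1/\epsilon)\le\log(K/c)\le2/c$, the right side is at most $72d^2c\le1/64$. Lemma~\ref{lem:change} yields $\mathrm{avg}_u\TV(\PP_0,\PP_u)\le1/2$.

\paragraph{Regret in the hard instances.}
We may assume $\rho_D>0$. Define
\[
X_u=\frac M{\rho_DK}\sum_k\sum_\iota\bmin(\iota)\one\{a^k(\iota)=u\}.
\]
These variables are nonnegative and sum to $1$ over $u$. Thus $\mathrm{avg}_u\E_uX_u\le A^{-d}+1/2\le3/4$.

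In $\theta_u$, each signal contributes nonnegative regret. By Lemmas~\ref{lem:steer} and~\ref{lem:lock}, it contributes at least $\epsilon\bmin/2-2\kappa b_D/K$ when $a^k(\iota)\ne u$. Therefore
\[
\mathrm{avg}_u\Reg_u\ge\frac{\epsilon\rho_DK}{2M}\big(1-\mathrm{avg}_u\E_uX_u\big)-2\kappa\ge\frac{c\rho_DR}{8M}-1 .
\]
The minimax regret is also at least $1/2$, because in the first episode the learner cannot know which of two actions is rewarded. This absorbs the additive $1$. \qed

\section{Proofs for Specific Channels}\label{app:examples}

We use one elementary bound repeatedly. If $Q\ge sP$, then $f_{P,Q}(q)\ge sq$. Since $x+y\ge x^{1/3}y^{2/3}$, this gives
\begin{equation}\label{eq:linear}
\RK(f_{P,Q})\ge\inf_{q>0}\{Kq+\sqrt{Ks/q}\}\ge s^{1/3}K^{2/3}.
\end{equation}

\subsection{Proofs of Corollaries~\ref{cor:bounded} and~\ref{cor:anchor} and Theorem~\ref{thm:labels}}

In each lower bound we apply Theorem~\ref{thm:lower} and~\eqref{eq:linear} with $D=[M-1]$.

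For Corollary~\ref{cor:bounded}, we have $\rho_D\ge1/\Lambda$ and $s=1/\Lambda$.

For Corollary~\ref{cor:anchor}, the given sets are disjoint up to null sets, so the channel is $\alpha$-revealing. Also $f_m=0$ on $[0,\alpha]$. Taking $q=\min\{\alpha,K^{-1/2}\}$ gives $\RK(f_m)\le2\sqrt K+1/\alpha$. Apply Theorem~\ref{thm:upper}.

Theorem~\ref{thm:labels}(a) is a case of Corollary~\ref{cor:anchor}. In (b), we have $\rho_D\ge1-\alpha$ and $s=(1-\alpha)/M$. In (c), we have $\rho_D\ge1/2$ and $s=\eta/M$, and~\eqref{eq:range} supplies the term $\sqrt K$.

For the upper bound in (c), the channel is $1/4$-revealing. Tests supported on the label $m$ give $f_m(q)\le\eta q$ for $q\le1/4$. Taking $q=\frac14\max\{K^{-1/2},(\eta/K)^{1/3}\}$ gives $\RK(f_m)\lesssim\sqrt K+\eta^{1/3}K^{2/3}$. \qed

\subsection{Proof of Theorem~\ref{thm:scores}}

\paragraph{Upper bound.}
Tests that read only $\iota_m$ show that $f_m\le f$. If $\sum_jx_j=0$, the marginal of $\sum_jx_j\I_j$ on coordinate $m$ is $x_m(\nu_1-\nu_0)$. So Assumption~\ref{ass} holds with $\alpha=\|\nu_1-\nu_0\|_1/M$. Apply Theorem~\ref{thm:upper}.

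\paragraph{Lower bound.}
Let $\omega=\sum\min(\nu_0,\nu_1)$. If $\omega=0$, then $f=0$, and the claim follows from the $\Omega(\sqrt K)$ bound for two-armed Bernoulli bandits~\cite{auer}.

Otherwise let $c=\omega/2$ and $F=\{\nu_1\ge c\nu_0\}$. Since $\omega\le\nu_0(F)+c$, we have $\nu_0(F)\ge c$. Fix $d\ge2$ and choose
\[
D=[d],\qquad M=d+\lceil c^{-1}\log(2K)\rceil,\qquad A=\lceil K^{1/(2d)}\rceil,
\]
with $S,H,|\mO|$ as small as~\eqref{eq:size} allows. Replacing each of the first $d$ factors of $\I_m$ by $\min(\nu_0,\nu_1)$ shows that $\rho_D\ge\omega^d$.

Let $U$ be the event that $\iota_j\in F$ for some $j\notin D$. Then $P_D(U^c)\le(1-c)^{M-d}\le1/(2K)$. On $U$ we have $Q_D\ge(c/M)\nu_0^{\otimes M}$.

Take a test with $P_D\phi=q\ge1/K$. Some $m\in D$ has $\I_m(\phi\one_U)\ge q/2$. Integrate out the other coordinates against $\nu_0$. This gives a test of $\nu_1$ against $\nu_0$ with detection rate at least $q/2$ and false-alarm rate $\nu_0^{\otimes M}(\phi\one_U)$. Hence
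\[
f_D(q)\ge(c/M)f(q/2)\qquad\text{for }q\ge1/K .
\]
For such $q$, the objective that defines $\RK(f_D)$ is at least $\frac12\sqrt{c/M}\,\RK(f)$. For $q<1/K$, it exceeds $K\ge\RK(f)/3$. So $\RK(f_D)\ge\frac13\sqrt{c/M}\,\RK(f)$.

Suppose $(\gamma,C)$ satisfies the inequality in the definition of $\gamma^*$. For fixed $d$, the quantities $M,S,H$ are $O(\log K)$. Theorem~\ref{thm:lower} therefore gives $\RK(f)\le K^{\gamma+C/(2d)+o(1)}$. The constant $C$ does not depend on $d$. Letting $K\to\infty$ and then $d\to\infty$ proves the formula for $\gamma^*$.

\paragraph{Power laws.}
Let $1\le\lambda\le2$ and $q_*=K^{-1/(4-\lambda)}$. Then
\[
Kq_*=\sqrt K\,q_*^{\lambda/2-1}=K^{(3-\lambda)/(4-\lambda)}\ge1/q_* .
\]
If $f(q)=O(q^\lambda)$, evaluating at $q_*$ gives $\RK(f)=O(Kq_*)$. If $f(q)=\Omega(q^\lambda)$, then $\RK(f)=\Omega(Kq_*)$, by the first term of the objective for $q\ge q_*$ and the second for $q\le q_*$. When $\log f(q)/\log q$ converges, apply these two bounds with exponents arbitrarily close to the minimum of its limit and $2$, and use~\eqref{eq:range} at the endpoints. \qed

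\end{document}
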